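# Limits of completing breadth-first symmetry breaking for molecular design

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixed-integer optimization over trained graph neural networks searches over indexed graphs, so each molecule appears many times. Zhang et al. remove most of these copies with linear constraints that choose node 0 and order the other nodes lexicographically by their neighbors. This paper asks how many further linear inequalities are needed to remove the rest. We allow arbitrary real coefficients and any choice of surviving copies, but no new variables. We prove that, for some $t=\Omega(N/\log^2N)$, any $2^t$ further inequalities that keep every $N$-atom molecule remove none of the $2^t$ copies of some molecule. For acyclic molecules, leaving a bounded number of copies takes $2^{\Theta(N)}$ inequalities. The cause is the breadth-first order imposed by the constraints: at most $N^2$ depth-first inequalities, used instead, leave exactly one solution for every acyclic molecule. All bounds are unconditional.

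## 1 Introduction

A trained graph neural network (GNN) can serve as the objective of a mixed-integer program whose variables describe a molecule. The network ignores node indexes, but the solver does not. Zhang et al. [1] handle the resulting symmetry with three sets of linear constraints, (S1)–(S3), and prove that every molecule keeps a feasible indexing. For molecules with five or six atoms, (S2) and (S3) remove at least 95% of the solutions allowed by (S1). Later formulations reuse these constraints [2, 3].

Some symmetric solutions remain, and the obvious response is to add more constraints. Work on graph search follows this route, starting from lexicographic comparisons of rows [4] and adding constraints until few isomorphic solutions are left [5–7]. A designer has considerable freedom here. The added inequalities may have huge coefficients, they need not come from permutations, and they may keep any copy of each molecule. Can this freedom finish what (S1)–(S3) start?

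This paper shows that it cannot, short of nearly exponentially many inequalities. Theorem 1 shows that $2^{\Omega(N/\log^2N)}$ inequalities can be needed to remove even one copy of a molecule that has $2^{\Omega(N/\log^2N)}$ of them. Theorem 2 gives the tight bound $2^{\Theta(N)}$ for acyclic molecules. Theorem 3 identifies (S3) as the obstacle: on the molecules of Theorem 2, replacing (S3) by at most $N^2$ other inequalities removes all symmetry. Thus a valid partial symmetry break can raise the cost of complete symmetry breaking from quadratic to exponential.

**Paper structure:** Section 2 defines the problem, proves the two lower bounds, gives the depth-first constraints, and compares with earlier work. Section 3 discusses limitations and open questions. Appendix A proves the properties and lemmas.

## 2 Methodology

### 2.1 Definition of the completion problem

Let $[N]=\{0,\dots,N-1\}$. As in [1], a *molecule* is a connected graph on $N$ heavy atoms of types C, N, O, S, with single, double or triple bonds that respect the valences $4,3,2,2$. Indexing its atoms by $[N]$ gives a binary vector $\xi=(X,A,DB,TB)$, which we call a *solution*. Here $A$ is the adjacency matrix, and $DB,TB$ mark double and triple bonds. The vector $X_v\in\{0,1\}^F$ contains one-hot codes for the type, degree and hydrogen count of atom $v$, and two flags for incident multiple bonds. Carbon is feature 0.

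With $h(X_v)=\sum_{f\in[F]}2^{F-f-1}X_{v,f}$, the constraints of [1] are:

$$\sum_{u<v}A_{u,v}\ge1,\quad 1\le v\le N-1 \tag{S1}$$

$$h(X_0)\le h(X_v),\quad 1\le v\le N-1 \tag{S2}$$

$$\sum_{u\ne v,v+1}2^{N-u-1}(A_{u,v}-A_{u,v+1})\ge0,\quad 1\le v\le N-2 \tag{S3}$$

A *copy* of a molecule is one of its solutions that satisfies (S1)–(S3). Indexings that give the same vector count as one copy. An *extension* is a system

$$g_a(\xi)\le0,\quad a\in[m] \tag{EXT}$$

where each $g_a$ is affine with real coefficients. It *removes* the copies that violate it. It is *valid* for a class of molecules if every $N$-atom member keeps at least one copy. A clause or a lex-leader constraint can be written as one inequality of this form.

Our lower bounds use only *alcohols*, by which we mean molecules with single bonds, one oxygen of degree one, and carbon elsewhere. For these, (S2) says exactly that the oxygen is node 0, and $X_v$ depends only on the type and degree of $v$. A *methyl* is a carbon attached as a leaf.

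### 2.2 Symmetry left by the constraints

Divide a connected graph into *layers* by distance from node 0. The *parents* of a node are its neighbors in the previous layer, and nodes with the same parents are *twins*. Call an indexing *layered* if:

- it lists the layers in order, and
- of two non-twins in one layer, the earlier is adjacent to the smallest node in the symmetric difference of their parent sets.

A layered indexing is determined by node 0 and the order within each class of twins.

**Property 1.** *An indexing of a connected graph that satisfies (S3) is layered. A layered indexing satisfies (S1), and it satisfies the $v$-th inequality of (S3) whenever $v$ and $v+1$ are not twins.*

This reflects the connection between (S3) and lexicographic breadth-first search [8]. Twin classes have at most four members, so every molecule has $2^{O(N)}$ copies.

There are $2^{O(N\log N)}$ solutions in total, and one inequality can remove any single binary point. Hence some valid extension of size $2^{O(N\log N)}$ leaves exactly one copy of each molecule. For acyclic molecules $2^{O(N)}$ inequalities suffice, because a copy is determined by an ordered tree with atom and bond types.

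### 2.3 Lower bound for molecules with rings

If a molecule has only one copy, every valid extension must keep that copy. We construct so many such molecules that a valid inequality can remove almost nothing else.

We use circuits over $\mathbb F_2$ with four gates:

- COPY maps $a$ to $a$.
- FORK maps $a$ to $(a,a)$.
- XOR maps $(a,b)$ to $a+b$.
- SWITCH maps $a$ to $x_ia$, where $x_i$ is a coordinate of a control vector $x\in\{0,1\}^r$.

A control bit may be shared by several gates. Gates are arranged in stages. Each gate reads wires produced by the preceding stage, and each wire enters at most one gate. A circuit with $t$ inputs and $t$ outputs computes a linear map $z\mapsto M(x)z$.

**Lemma 1.** *There is a constant $C_0$ with the following property. Suppose a circuit with $S$ gates computes $M(x)\in\mathbb F_2^{t\times t}$, and $N\ge C_0(S+t)$. Then there are solutions $\xi(x,y)$ of $N$-atom alcohols, for $x\in\{0,1\}^r$ and $y\in\{0,1\}^t$, such that:*

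*(a) $\xi(x,y)$ is affine in $(x,y)$ over $\mathbb R$, and injective in $y$ for fixed $x$;*

*(b) the copies of the molecule represented by $\xi(x,y)$ are exactly $\xi(x,y+M(x)z)$ for $z\in\mathbb F_2^t$, with addition modulo 2.*

So $M(x)=0$ gives a molecule with one copy, and an invertible $M(x)$ gives a molecule with $2^t$ copies.

*Remark:* Take $t=1$ and $M(x)=\sum_i x_i \bmod 2$. Any two distinct odd vectors have the same real sum as two even vectors. For each $y$, a valid inequality therefore removes at most one odd $x$, as in Jeroslow's bound for parity [9]. Complete symmetry breaking then needs $2^{r-2}$ inequalities. The next lemma obtains a comparable effect with many inputs.

**Lemma 2.** *For every integer $b\ge12$, with $t=2^bb/4$, there is a circuit with $t$ inputs, $t$ outputs and $O(2^bb^3)$ gates such that, for uniformly random $x$:*

*(a) $M(x)$ is invertible with probability at least $3/4$;*

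*(b) if a real affine function $g$ satisfies $g(x)\le0$ whenever $M(x)=0$, then $\Pr[g(x)>0]\le2^{-3t}$.*

**Theorem 1.** *There is $\alpha>0$ such that, for all large $N$, some integer $t\ge\alpha N/\log^2N$ has the following property. For every extension with at most $2^t$ inequalities that is valid for alcohols, some $N$-atom alcohol has $2^t$ copies, none of which is removed.*

*Proof.* Choose the largest $b$ for which the size bound of Lemma 2 allows us to apply Lemma 1. Then $2^bb^3=\Theta(N)$, so $t=\Theta(N/\log^2N)$.

Fix an inequality $g_a\le0$ and a vector $y$. The function $x\mapsto g_a(\xi(x,y))$ is affine. If $M(x)=0$, then $\xi(x,y)$ is the only copy of its molecule, and validity gives $g_a(\xi(x,y))\le0$. By Lemma 2(b),

$$\Pr_x[g_a(\xi(x,y))>0]\le2^{-3t}.$$

There are at most $2^{2t}$ pairs $(a,y)$. With probability at least $3/4-2^{-t}>0$, the matrix $M(x)$ is therefore invertible and no $\xi(x,y)$ is removed. For such an $x$, Lemma 1 shows that these $2^t$ solutions are exactly the copies of one molecule. ∎

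By Section 2.2, both exponents in Theorem 1 are optimal up to polylogarithmic factors.

### 2.4 Lower bound for acyclic molecules

For trees we use a different mechanism. Breadth-first order interleaves parallel branches, and a linear function has little ability to tell which branch carries a substituent.

Let $w\ge4$ be a power of two. Start with the oxygen and a nonempty carbon chain. Make the last carbon the root of a complete binary tree with $w$ leaves. Extend each leaf to a path with *levels* $0,\dots,6wk+1$, the leaf being level 0. Call these paths *spines*, and number them by $[w]$ from left to right. Let $\Gamma$ be the automorphism group of the binary tree, acting on the spines.

Define

$$\Omega=\{(\ell_0,\dots,\ell_{w-1})\in\{1,\dots,6w-1\}^w:\ \ell_{j+1}\ge\ell_j+2\text{ for all }j<w-1\}.$$

We add methyls in $k$ *blocks*. Block $i\in[k]$ has a *state* $(\omega_i,c_i)\in\Omega\times[w]$. If $\omega_i=(\ell_0,\dots,\ell_{w-1})$, the block attaches one methyl to spine $c_i$ at each level $6wi+\ell_j$.

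Take $k$ as large as possible, and adjust the initial chain to obtain exactly $N$ atoms. Then $k\ge N/(8w^2)$ for large $N$. Index the tree breadth-first from left to right, with each methyl immediately after its sibling. Denote the solution by $\xi(\omega,\mathbf c)$.

**Property 2.** *The copies of the molecule represented by $\xi(\omega,\mathbf c)$ are exactly $\xi(\omega,\gamma\mathbf c)$ for $\gamma\in\Gamma$, where $\gamma$ acts on every coordinate. Different vectors $\mathbf c$ give different solutions.*

Write $\operatorname{osc}f=\max f-\min f$, and let $\omega^*=(2w,2w+2,\dots,4w-2)\in\Omega$.

**Property 3.** *For every affine $g$ there are functions $g_i:\Omega\times[w]\to\mathbb R$ with*

$$g(\xi(\omega,\mathbf c))=\sum_{i\in[k]}g_i(\omega_i,c_i).$$

*For all $i\in[k]$, $\omega_i\in\Omega$ and $c,c'\in[w]$, they satisfy*

$$|g_i(\omega^*,c')-g_i(\omega_i,c)|\le w\cdot\operatorname{osc}g_i(\cdot,c).$$

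Thus moving a block to another spine affects an inequality at most $w$ times as much as rearranging the block on its own spine can. The next lemma says that a violation usually survives changes of this size.

**Lemma 3.** *Fix a finite set $\Omega$, positive integers $w,r$, and $0<\varepsilon<1$. There is $\alpha>0$ such that the following holds for all large $n$ and all $m\le2^{\alpha n}$. For $a\in[m]$, let $f_a(\omega)=\sum_{j\in[n]}f_{a,j}(\omega_j)$ and $\delta_{a,j}=\operatorname{osc}f_{a,j}$. Choose $\omega\in\Omega^n$ and an $r$-element set $J\subseteq[n]$ uniformly and independently. Then*

$$\Pr\Big[\max_af_a(\omega)>0\ \text{ and }\ f_a(\omega)\le w\sum_{j\in J}\delta_{a,j}\text{ for all }a\Big]\le\varepsilon.$$

**Theorem 2.** *For every integer $R\ge1$ there is $\alpha_R>0$ such that the following holds for all large $N$. An extension that is valid for acyclic alcohols, and leaves at most $R$ copies of each, has at least $2^{\alpha_RN}$ inequalities.*

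*Proof.* Choose $w>2R$. Let $\alpha$ be given by Lemma 3 with $r=|\Gamma|-1$ and $\varepsilon=1/(2w|\Gamma|)$. Suppose that such an extension has $m\le2^{\alpha(k-1)}$ inequalities. We construct a molecule all of whose copies are removed.

For $\omega\in\Omega^k$, let $\eta(\omega,i,c,c')$ be the solution in which block $i$ has state $(\omega^*,c')$ and every other block $j$ has state $(\omega_j,c)$. The stabilizer of $c$ in $\Gamma$ is transitive on the $w/2$ spines in the opposite half of the binary tree. By Property 2, these values of $c'$ give $w/2>R$ distinct copies of one molecule. We can therefore choose a spine $\beta(\omega,i,c)$ such that

$$\eta(\omega,i,c,\beta(\omega,i,c))\text{ is removed.} \tag{1}$$

Now choose $\omega$ uniformly. Independently, choose distinct blocks $(i_\gamma)_{\gamma\in\Gamma}$ uniformly, and put $J_\gamma=\{i_{\gamma'}:\gamma'\ne\gamma\}$.

Fix $\gamma$ and $c'$, and condition on $i_\gamma$. By Property 3, the functions $g_a(\eta(\omega,i_\gamma,\gamma(0),c'))$ are additive in the other $k-1$ blocks. Apply Lemma 3 to them with $J=J_\gamma$. A union bound over the $w|\Gamma|$ pairs $(\gamma,c')$ gives a choice of $\omega$ and $(i_\gamma)$ for which none of the exceptional events occurs.

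For this choice, put $\beta_\gamma=\beta(\omega,i_\gamma,\gamma(0))$ and $\eta_\gamma=\eta(\omega,i_\gamma,\gamma(0),\beta_\gamma)$. By (1), each $\eta_\gamma$ is removed. Hence for each $\gamma$ some $a$ satisfies

$$g_a(\eta_\gamma)>w\sum_{j\in J_\gamma}\operatorname{osc}g_{a,j}(\cdot,\gamma(0)). \tag{2}$$

Consider the molecule in which block $i_\gamma$ has state $(\omega^*,\gamma^{-1}(\beta_\gamma))$ for each $\gamma$, and every other block $j$ has state $(\omega_j,0)$. Its copy associated with $\gamma$ differs from $\eta_\gamma$ only in the blocks $j\in J_\gamma$. There, the state $(\omega_j,\gamma(0))$ is replaced by a state of the form $(\omega^*,c')$.

By Property 3 and (2), this copy also violates $g_a\le0$. By Property 2, all copies of the molecule are removed, contradicting validity. Thus $m>2^{\alpha(k-1)}$, and $k\ge N/(8w^2)$ gives the result. ∎

### 2.5 Depth-first constraints for acyclic molecules

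We now replace (S3). In a tree satisfying (S1), each $v\ge1$ has exactly one smaller neighbor. This is its parent, given by the linear form $\operatorname{pa}(v)=\sum_{u<v}uA_{u,v}$. First require

$$\sum_{y>v}A_{u,y}\le N\Big(1-\sum_{x<u}A_{x,v}\Big),\quad 1\le u<v<N. \tag{D1}$$

To recognize siblings, define

$$\sigma(u,v)=\operatorname{pa}(u)-\operatorname{pa}(v)+N\Big(\sum_{x<u<y<v}A_{x,y}+\sum_{u\le x<v}A_{x,v}\Big).$$

**Property 4.** *An indexing of a tree satisfies (S1) and (D1) exactly when it is a depth-first preorder. In that case, for $1\le u<v<N$, we have $\sigma(u,v)=0$ if $v$ is the next sibling of $u$, and $\sigma(u,v)\ge1$ otherwise.*

To compare subtrees, define

$$\lambda(v)=h(X_v)+2^F\sum_{x<v}(DB_{x,v}+2TB_{x,v}),\qquad \mu_u(v)=\sum_{u\le x<v}(x-u+1)A_{x,v}.$$

Both are set to zero for $v\ge N$, and both are less than $B=2^{F+2}N$. Let $W(u,s)$ be the linear form whose base-$B$ digits, most significant first, are the first $2s$ entries of

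$$\lambda(u),\ \mu_u(u+1),\ \lambda(u+1),\ \mu_u(u+2),\ \dots \tag{3}$$

Require

$$W(v,v-u)-W(u,v-u)\le B^{2N}\sigma(u,v),\quad 1\le u<v<N. \tag{D2}$$

Two more sets of constraints choose the root when (S2) does not. For $u+s\le N$, put $e(u,s)=s-1-\sum_{u\le x<y<u+s}A_{x,y}$. Require

$$e(u,\lfloor N/2\rfloor+1)\ge1,\quad 1\le u<N-\lfloor N/2\rfloor. \tag{D3}$$

If $N$ is even, let $I_u=\{u,\dots,u+N/2-1\}$. For a set $I$ of $N/2$ indexes, restrict $\xi$ to $I$ and renumber $I$ increasingly. Let $Z(I)$ be the resulting vector read as a binary number, and let $Z_{\max}$ be an upper bound on such numbers. Require

$$Z(I_u)-Z([N]\setminus I_u)\le Z_{\max}\,e(u,N/2),\quad 1\le u\le N/2. \tag{D4}$$

Together, (D1)–(D4) contain at most $N^2$ inequalities and no new variables.

**Theorem 3.** *(a) Constraints (S1), (S2), (D1), (D2) leave exactly one solution for every acyclic molecule with a unique $h$-minimal atom, including every acyclic alcohol.*

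*(b) Constraints (S1) and (D1)–(D4) leave exactly one solution for every acyclic molecule.*

*Proof.* In a preorder, suppose the subtree at $u$ has $s$ nodes. Call the first $2s$ entries of (3) the *code* of $u$. It is an injective encoding of the ordered subtree, with its features, its bonds, and the bond to its parent. The code ends at the first zero among the $\mu$-entries, so no code is a proper prefix of another.

If $v=u+s$ is the next sibling of $u$, then $W(u,s)\ge W(v,s)$ therefore holds exactly when the code of $u$ is lexicographically at least that of $v$. By Property 4, (D2) says precisely that siblings have non-increasing codes. Induction on height shows that each choice of root gives exactly one solution. This proves (a).

For (b), $e(u,s)$ is a nonnegative integer. It is zero exactly when $\{u,\dots,u+s-1\}$ is connected, that is, when the subtree at $u$ has at least $s$ nodes. Thus (D3) says that node 0 is a centroid.

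*Case 1:* The centroid is unique. No proper subtree has $N/2$ nodes, so (D4) holds automatically.

*Case 2:* There are two centroids. They are adjacent, and their edge splits the tree into equal halves. The only inequality of (D4) with $e(u,N/2)=0$ compares these halves, each listed in its sorted preorder. If the two values of $Z$ differ, exactly one choice of root passes. If they agree, an automorphism exchanges the centroids, and both choices give the same solution. ∎

### 2.6 Connection and difference to earlier work

Constraint (S3) is the consecutive-row case of the comparisons of Codish et al. [4], with node 0 exempted. Breadth-first predicates are also studied in [10]. Complete or nearly complete systems have been computed for small graphs [5–7, 11].

The closest hardness results restrict the representatives or are conditional. Recognizing lex-leaders is intractable [12], and natural lex-leader formulas can have exponential size [13]. Sorting the rows and columns of a matrix can leave factorially many copies [14], but this says nothing about the effect of further constraints. Anders, Brenner and Rattan [15] allow any representatives and auxiliary variables. They show that efficiently generated complete symmetry breaking for graphs would put graph isomorphism in coNP. That barrier does not apply to molecules, whose isomorphism problem is solvable in polynomial time [16].

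Theorems 1 and 2 allow any representatives among the copies and need no complexity assumption. Theorem 1 also rules out approximate completion. Known lower bounds for integer programs without extra variables [9, 17] concern a prescribed feasible set, whereas here the designer chooses the set.

Several tools are borrowed. The XOR gadget is due to Cai, Fürer and Immerman [18], and Torán [19] used such gadgets to simulate circuits by automorphisms. Lemma 2 uses Reed–Solomon codes and an additive fast Fourier transform [20]. The edge count in Lemma 3 is Kane's argument [21], and its use for anticoncentration follows O'Donnell, Servedio and Tan [22]. Sorted preorders and centroid rooting are classical in tree generation [23, 24]. Theorem 3 expresses them linearly in the variables of [1].

## 3 Discussion & Conclusion

Constraints (S1)–(S3) are small and effective, but they admit no small linear completion. For acyclic alcohols, completing (S1)–(S2) takes at most $N^2$ inequalities, while completing (S1)–(S3) takes $2^{\Theta(N)}$. With rings, even a nearly exponential extension leaves some molecule with nearly exponentially many copies.

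**Limitations.** The lower bounds are asymptotic and worst-case. Their constants are too weak for the sizes tested in [1], and the hard molecules need not be synthesizable. We report no solver experiments, and (D2) and (D4), like (S3), have exponentially large coefficients.

Excluding auxiliary variables is essential. One can compute a canonical labeling of a molecule in polynomial time [16], and use it to choose the root and break ties in Algorithm 1 of [1]. Encoding this computation with binary variables gives a complete system of polynomial size.

**Future work.** It remains open whether $N/\log^2N$ in Theorem 1 can be replaced by $N$, and how few auxiliary variables suffice to avoid the lower bounds. Another question is which ring systems admit an analogue of Theorem 3.

## A Supplementary proofs

### A.1 Proofs of the properties

*Proof of Property 1.* The $v$-th inequality of (S3) says that the smallest node outside $\{v,v+1\}$ adjacent to exactly one of them, if it exists, is adjacent to $v$.

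Suppose the layers up to distance $d$ occupy $[n]$, as holds for $d=0$ with $n=1$. By (S3), the vectors $(A_{u,v})_{u<n}$ are lexicographically non-increasing for $v\ge n$. Such a vector is nonzero exactly when $v$ is in layer $d+1$, and it then indicates the parents of $v$. That layer therefore comes next, in the required order.

Conversely, in a layered indexing parents precede their children, which gives (S1). For non-twins $v,v+1$ in one layer, the $v$-th inequality holds by definition. If $v\ge1$ is in layer $d$ and $v+1$ is in layer $d+1$, then only $v$ has a neighbor in a layer before $d$. So the inequality holds again. ∎

*Proof of Property 2.* In a tree, twins are siblings. In a layered indexing, the children of an earlier node precede those of a later node. For siblings $v,v+1$, the $v$-th inequality of (S3) therefore fails exactly when $v$ is a leaf and $v+1$ is not.

The sibling of each added methyl is a spine node of level at most $6wk$, which is not a leaf. The methyl must therefore come second. All other sibling pairs lie in the binary tree, and their orders are free. These choices correspond to the elements of $\Gamma$. Finally, the indexed tree shows which spine, counted from the left, carries each methyl. ∎

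*Proof of Property 3.* Let the level-0 nodes have indexes $n_0,\dots,n_0+w-1$. Let $\xi_\circ$ be the $N$-atom solution with the same chain and binary tree in which every $v\ge n_0+w$ has parent $v-w$.

Let $E_p$ be the change in $\xi_\circ$ obtained by lowering the parent index of each of $p+w+1,\dots,p+2w+1$ by one. Among the degrees, only those of $p$ and $p+w+1$ change.

Any two levels that carry methyls differ by at least two. In $\xi(\omega,\mathbf c)$, the node carrying methyl $j$ of block $i$ is therefore preceded by exactly $wi+j$ methyls. Writing $\omega_i=(\ell_0,\dots,\ell_{w-1})$, its index is

$$p=n_0+w(6wi+\ell_j)+c_i+wi+j.$$

Successive carriers have indexes at least $w+2$ apart. The methyl carried by $p$ has index $p+w+1$. This methyl and the next $w$ nodes have parent $v-w-1$, where $v$ is their own index. Outside these ranges, every $v\ge n_0+w$ has parent $v-w$. The changes for different carriers affect disjoint coordinates, so

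$$\xi(\omega,\mathbf c)=\xi_\circ+\sum_{\text{carriers }p}E_p.$$

Up to an additive constant, we can therefore take

$$g_i(\omega_i,c)=\sum_{j\in[w]}\varphi_i(w\ell_j+c+j),$$

where $\varphi_i(x)$ is the linear part of $g$ evaluated at $E_{n_0+6w^2i+wi+x}$.

Fix $i,c$ and put $\delta=\operatorname{osc}g_i(\cdot,c)$. The range of $\ell_j$ is $L_j=\{2j+1,\dots,4w+2j+1\}$. Every value in $L_j$ is compatible with making the earlier entries as small as possible and the later entries as large as possible. Hence

$$|\varphi_i(w\ell+c+j)-\varphi_i(w\ell'+c+j)|\le\delta,\quad \ell,\ell'\in L_j. \tag{4}$$

The $w$ arguments of $\varphi_i$ in $g_i(\omega^*,c')$ have distinct residues modulo $w$. They can therefore be reordered as $w\ell_j'+c+j$ for $j\in[w]$. Each $\ell_j'$ is within one of an entry of $\omega^*$, so it lies in $\{2w-1,\dots,4w-1\}\subseteq L_j$. Summing (4) over $j$ proves the bound. ∎

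*Proof of Property 4.* Given (S1), constraint (D1) forbids edges $xv$ and $uy$ with $x<u<v<y$. A preorder has no such pair.

Conversely, assume there is no such pair. If $\operatorname{pa}(v)<u<v$, then $\operatorname{pa}(u)\ge\operatorname{pa}(v)$. By induction on $u$, every such $u$ descends from $\operatorname{pa}(v)$. Thus $\operatorname{pa}(v)$ is always $v-1$ or an ancestor of $v-1$, which characterizes a preorder.

The expression in parentheses in $\sigma(u,v)$ vanishes exactly when the subtree at $u$ is $\{u,\dots,v-1\}$. If it does not vanish, then $\sigma(u,v)\ge N-(N-1)=1$. If it vanishes, then $\operatorname{pa}(v)$ is a proper ancestor of $u$. So $\operatorname{pa}(v)\le\operatorname{pa}(u)$, with equality exactly when $v$ is the next sibling of $u$. ∎

### A.2 Proofs of the lemmas

Splitting one wire into at most $k$ wires, or adding between one and $k$ wires, takes $O(k)$ gates. By padding with COPY gates, either operation can be done in exactly $\lceil\log_2k\rceil$ stages.

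*Proof of Lemma 1.* Represent a wire $a$ by two nodes $a_0,a_1$ in one layer. Each gate adds two layers according to the table, where $v:P$ means that $v$ has parent set $P$. Input wires are $a,b$ and output wires are $c,c'$. The extra gate INPUT creates a pair of twins.

| Gate | First layer | Second layer |
|---|---|---|
| COPY | $u_0:\{a_0\}$, $u_1:\{a_1\}$ | $c_0:\{u_0\}$, $c_1:\{u_1\}$ |
| FORK | $u_*:\{a_0,a_1\}$, $u_0:\{a_0\}$, $u_1:\{a_1\}$ | $c_0:\{u_*,u_0\}$, $c_1:\{u_*,u_1\}$, $c'_0:\{u_0\}$, $c'_1:\{u_1\}$ |
| XOR | $u_{ij}:\{a_i,b_j\}$ for $ij=00,01,10,11$ | $c_0:\{u_{00},u_{11}\}$, $c_1:\{u_{01},u_{10}\}$ |
| SWITCH, bit 1 | as for FORK | as for COPY |
| SWITCH, bit 0 | as for FORK | $c_0:\{u_*\}$, $c_1:\{u_0,u_1\}$ |
| INPUT | $u_*:\{a_0,a_1\}$ | $c_0:\{u_*\}$, $c_1:\{u_*\}$ |

*Construction.* Start with the oxygen and a nonempty carbon chain. Give its last carbon two children, forming the *initial wire*. Split this wire into $t$ wires, and pass each through an INPUT gate. Append the given circuit and then a stage of COPY gates on its outputs. For the $j$-th final wire $c$, attach a methyl to $c_{y_j}$.

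This uses $O(S+t)$ nodes apart from the chain, whose length we choose to make the total $N$. Each node has at most two parents and two children, so we obtain an alcohol $G(x,y)$. Its only twins are the $t+1$ pairs formed by the initial wire and the outputs of the INPUT gates.

*Reference indexing.* Take the layered indexing in which $a_0$ precedes $a_1$ in every twin pair $a$, and call its solution $\xi(x,y)$. We claim that every wire occupies consecutive indexes, in the order $a_0,a_1$, and that no index depends on $x$ or $y$.

Suppose this holds before a stage. Order the gates of that stage by their earliest input wire, naming the earlier input of each XOR gate $a$. Every first-layer node of a gate has a parent in that earliest wire. The gates therefore occupy consecutive groups in both new layers. Comparing parent sets shows that each group has the order listed in the table, for either control bit. The methyls follow the order of the final wires. This proves the claim.

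For a twin pair $a$, the first child adjacent to exactly one of $a_0,a_1$, if there is one, is a node $u_0$ or $u_{00}$. It is adjacent to $a_0$. By Property 1, $\xi(x,y)$ satisfies (S1)–(S3).

*Part (a).* Each adjacency entry depends on at most one bit of $(x,y)$. The same holds for each degree, because the nodes entering a SWITCH have two children for either control bit, and the final wires come from COPY gates. Hence each coordinate of $\xi(x,y)$ depends on at most one bit, and the map is affine. The methyl edges determine $y$.

*Part (b).* Give the initial wire a value $z_*\in\mathbb F_2$, and give the outputs of the INPUT gates values $z\in\mathbb F_2^t$. Propagate values through the other gates, and write $\bar a$ for the value of wire $a$. Define a permutation by

$$a_i\mapsto a_{i+\bar a},\qquad u_i\mapsto u_{i+\bar a},\qquad u_{ij}\mapsto u_{i+\bar a,\,j+\bar b},$$

where the first rule applies to every wire and the others use the inputs of the node's gate. Fix all other nodes.

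The table shows that this is an isomorphism from $G(x,y)$ to $G(x,y+M(x)z)$. Pulling back the reference indexing gives an indexing of $G(x,y)$ with solution $\xi(x,y+M(x)z)$. It reverses exactly the twin pairs specified by $(z_*,z)$. These are all $2^{t+1}$ layered indexings starting at the oxygen. By Property 1 and (S2), there are no other copies. ∎

*Proof of Lemma 2.* Let $q=2^b$, $n=q/4$ and $K=\mathbb F_q$. Fix a basis $e_0,\dots,e_{b-1}$ of $K$ over $\mathbb F_2$, identifying $K^n$ with $\mathbb F_2^t$. Let $V\in K^{q\times n}$ evaluate a basis of the polynomials of degree less than $n$ at all points of $K$. This polynomial basis is chosen below.

Use control bits $x_{p,i,l}$ for $p\in K$, $i\in[b]$ and $l\in[2b]$. Put

$$\lambda_p=\sum_{i\in[b]}e_i\sum_{l\in[2b]}x_{p,i,l},\qquad M(x)=V^{\mathsf T}\operatorname{diag}(\lambda)V.$$

*Part (a).* For uniform $x$, the vector $\lambda$ is uniform in $K^q$. The determinant over $K$ is a polynomial in $\lambda$ of degree at most $n$. It is nonzero, since any $n$ rows of $V$ are independent and we may take $\lambda$ to be their indicator. By the Schwartz–Zippel lemma, it vanishes with probability at most $n/q=1/4$.

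*Part (b).* We have $M(x)=0$ whenever

$$\sum_{p\in K}\lambda_pp^j=0,\quad 0\le j\le2n-2. \tag{5}$$

By the Vandermonde determinant, if at least $q/2$ coordinates of $\lambda$ are free, then (5) can be solved whatever the other coordinates are.

Let $x^*$ maximize $g$ on the cube. Changing a bit to agree with $x^*$ cannot decrease $g$. Call $p$ *stuck* if, for some $i$, all $2b$ bits $x_{p,i,l}$ already agree with $x^*$. If $p$ is not stuck, such changes can give $\lambda_p$ any value.

If at most $q/2$ points are stuck, we can therefore reach $x'$ with $M(x')=0$ and $g(x)\le g(x')\le0$. Points are stuck independently, each with probability at most $b2^{-2b}$. Since $4b\le2^{b/2}$,

$$\Pr[g(x)>0]\le2^q(b2^{-2b})^{q/2}=(4b\,2^{-2b})^{q/2}\le2^{-3qb/4}=2^{-3t}.$$

*Circuit size.* For an $\mathbb F_2$-subspace $U\subseteq K$ with $|U|\ge4$, we recursively construct an evaluation matrix $V_U$ for polynomials of degree less than $|U|/4$. If $|U|=4$, take a column of ones.

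Otherwise choose $0\ne\theta\in U$. The map $\phi(T)=T^2+\theta T$ is $\mathbb F_2$-linear and two-to-one on $U$. Every polynomial of degree less than $|U|/4$ is uniquely

$$f_0(\phi(T))+Tf_1(\phi(T)),\qquad \deg f_0,\deg f_1<|\phi(U)|/4.$$

We can thus take $V_U=H\operatorname{diag}(V_{\phi(U)},V_{\phi(U)})$, where $H$ has one or two nonzero entries in each row and column.

Consequently $V=V_K$ is a product of $b-1$ matrices. Each has at most $q$ rows and columns, with between one and four nonzero entries in every row and column. The same is true of $V^{\mathsf T}$. Over $\mathbb F_2$, each factor has at most $qb$ rows and columns, with between one and $4b$ ones in each. Splitting and adding wires computes it with $O(qb^2)$ gates.

It remains to multiply each $v_p\in K$ by $\lambda_p$. First compute all $e_iv_p$, using $O(b^3)$ gates per point. Split each of these $b^2$ bits into $2b$ wires, switch them by the bits $x_{p,i,l}$, and add over $i$ and $l$. This takes another $O(b^3)$ gates per point. The total is $O(qb^3)$. ∎

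*Proof of Lemma 3.* Put $Q=|\Omega|$ and $\rho=\varepsilon/(2r)$. Let $\tau_a$ be the $\lceil\rho n\rceil$-th largest of the numbers $\delta_{a,j}$. Fewer than $\rho n$ of them exceed $\tau_a$, so for each fixed $a$,

$$\Pr_J\Big[\sum_{j\in J}\delta_{a,j}>r\tau_a\Big]\le\varepsilon/2.$$

If $f_a(\omega)>wr\tau_a$ for some $a$, the event in the lemma thus has conditional probability at most $\varepsilon/2$.

For any other $\omega$, a positive value $f_a(\omega)$ requires $\tau_a>0$. If no $\tau_a$ is positive, we are done. Otherwise discard the functions with $\tau_a=0$, scale the rest so that $\tau_a=1$, and put $\Phi=\max_af_a$. It remains to show that $\Pr[0<\Phi\le wr]\le\varepsilon/2$.

Fix $s$ and let $P=\{\omega:\Phi(\omega)\le s\}$. Join two points of $\Omega^n$ when they differ in one coordinate, and let $\partial$ be the number of edges leaving $P$. Define

$$D_a(\omega)=\sum_{\omega'\sim\omega}\operatorname{sgn}\big(f_a(\omega)-f_a(\omega')\big).$$

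For $\omega\notin P$, let $a(\omega)$ be the least $a$ with $f_a(\omega)>s$. Consider the contribution of each edge to $\sum_{\omega\notin P}D_{a(\omega)}(\omega)$.

- An edge with exactly one endpoint in $P$ contributes $1$.
- An edge outside $P$ with $a(\omega)=a(\omega')$ contributes $0$.
- An edge outside $P$ with $a(\omega)<a(\omega')$ contributes $1$ at $\omega$ and at least $-1$ at $\omega'$.

The sum is therefore at least $\partial$. Each $D_a$ is a sum of $n$ independent, centered terms of absolute value at most $Q$. The standard sub-Gaussian maximal inequality gives

$$Q^{-n}\partial\le\mathbb E\max_a|D_a|\le Q\sqrt{2n\ln(2m)}. \tag{6}$$

For each $a$, at least $\rho n$ coordinates have $\delta_{a,j}\ge1$. By a Chernoff bound, $\omega_j$ minimizes $f_{a,j}$ in at least $\rho n/(2Q)$ of them, except with probability $e^{-\rho n/(8Q)}$.

Suppose $\omega$ is exceptional for no $a$, and $s-1<\Phi(\omega)\le s$. Take $a$ attaining the maximum. Changing any one of these coordinates to a maximizer of $f_{a,j}$ leaves $P$. Together with (6), this gives

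$$\Pr[s-1<\Phi\le s]\le me^{-\rho n/(8Q)}+\frac{2Q^2}{\rho}\sqrt{\frac{2\ln(2m)}{n}}.$$

Sum over $s=1,\dots,wr$. If $m\le2^{\alpha n}$ with $\alpha$ sufficiently small, the total is at most $\varepsilon/2$ for all large $n$. ∎
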